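\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ba}{\mathrm{a}}
\newcommand{\bb}{\mathrm{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\title{The Complexity of Transient Overflow in Fluid Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The overflow traffic equation of Fleuren, Jansen, Lefeber and Nazarathy identifies, in polynomial time, the buffers of a single-class fluid network that overflow in the long run. We ask whether a given buffer overflows at some time, starting from given buffer contents. For networks with constant rates that satisfy the solvability condition of those authors, we prove that this problem is EXPTIME-complete, so it has no polynomial-time algorithm. This remains true if every node is underloaded in the long run and all buffers but one start empty. The problem is PSPACE-complete for feedforward networks, polynomial if overflow is discarded instead of rerouted, and undecidable for one fixed network with a single periodic arrival rate. The difficulty depends on precision. With constant rates, approximating a finite overflow volume to within $\eps$ times the total buffer space is PSPACE-complete for $\eps$ given in binary, but takes time polynomial in the input length, $1/\eps$, and the worst-case expected number of nodes that a fluid particle visits.\\
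\\
\textbf{\footnotesize Keywords: } Fluid network $\bullet$ overflow $\bullet$ transient analysis $\bullet$ computational complexity
\end{abstract}

\section{Introduction}

Among queueing network models, the single-class fluid network is one of the most tractable. It involves no randomness, no scheduling decisions and no travel times. Fluid enters node $i$ from outside at a constant rate $\alpha_i$ and is served at rate at most $\mu_i$, after which a fraction $p_{ij}$ moves on to node $j$. With infinite buffers, the long-run arrival rates solve a traffic equation for which Goodman and Massey \cite{GM} gave an efficient algorithm, and the transient behaviour was analyzed by Chen and Mandelbaum \cite{CM}.

Fleuren, Jansen, Lefeber and Nazarathy \cite{FJLN} extended the long-run analysis to finite buffers. In their model a fraction $q_{ij}$ of the fluid that finds buffer $i$ full is diverted to node $j$. The traffic equations without and with such overflows are
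\begin{align}
\lambda &= \alpha + (\lambda \wedge \mu) P, \label{eq:GM}\\
\lambda &= \alpha + (\lambda \wedge \mu) P + (\lambda-\mu)^+ Q. \label{eq:traffic}
\end{align}
Under a spectral condition, they show that \eqref{eq:traffic} has a unique solution $\lambda^\dagger$, which can be found by solving $O(n^2)$ linear systems when there are $n$ nodes. It is therefore easy to tell whether buffer $j$ overflows \emph{in the long run}: one checks whether $\lambda_j^\dagger > \mu_j$.

In this paper we ask whether buffer $j$ overflows \emph{at all}. The simplest case is a network with spare capacity at every node, in which one buffer receives a single batch of fluid. Think of a system of hospitals after an accident. The network will empty again, and we want to know whether a given node turns anything away in the meantime. One can find out by following the piecewise linear trajectory, and if overflow is simply lost then this trajectory has at most $2n$ breakpoints. We show that rerouting the overflow changes the answer completely. The trajectory can then have exponentially many breakpoints, and \emph{every} algorithm for our question needs time exponential in $n$. The lower bound rests on no unproved hypothesis.

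The dynamics that we study were formulated in Fleuren's thesis \cite{Fleuren}, which also treats their steady state; see also \cite{FLN}. We claim no novelty for the model or for its connection with \eqref{eq:traffic}. Transient analysis is mentioned as future work in \cite{FJLN}, but we know of no earlier result on its complexity. The hardness results for related models rely on features that are absent here. Papadimitriou and Tsitsiklis \cite{PT} prove EXPTIME-completeness for the optimal control of stochastic multi-class networks. Gamarnik and Katz \cite{GK} prove that stability is undecidable for multi-class networks with priorities. For fluid queues with travel times and selfish route choice, equilibria with exponentially many phases are constructed in \cite{CCO} and \cite{GH}. General systems with piecewise constant derivatives simulate Turing machines \cite{AMP}, but there the velocity can be prescribed freely in each region.

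An overflow network offers much less freedom. More flow into one node never causes less flow into another. Moreover, as we shall see, two trajectories never move apart and every trajectory comes to rest. Our lower bounds use two devices. The first is a feedforward network that turns one batch into $2^m$ evenly spaced pulses using $2m$ further nodes. The second is a pair of groups of buffers which, driven by these pulses, carry out the fixed-point iteration of a homogeneous version of \eqref{eq:traffic}. In this iteration overflow transmits the positive part of a number and unused capacity transmits the negative part. Together they suffice to run the simulation of Turing machines by piecewise linear maps due to Siegelmann and Sontag \cite{SS}; see also \cite{KCG}. Exponentially long iterations of monotone piecewise linear maps were used before by Balaji et al.\ \cite{BKNPS} to prove that value iteration is EXPTIME-complete. There the iteration and its length are part of the input, whereas our networks have to produce both from constant rates.

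For networks that satisfy the condition of \cite{FJLN}, our contributions are as follows.
\begin{itemize}
\item[(i)] Every trajectory has fewer than $3^n$ breakpoints. For odd $n$, some have at least $2^{(n-1)/2}$.
\item[(ii)] Deciding whether a given buffer ever overflows is EXPTIME-complete, and PSPACE-complete for feedforward networks. Both lower bounds hold for a single batch in an underloaded network. If one arrival rate may be periodic, the problem is undecidable.
\item[(iii)] The volume that overflows from a buffer, when finite, can be computed to a prescribed number of digits in polynomial space, and this task is PSPACE-hard. An error of $\eps$ times the total buffer space can be achieved in time polynomial in the input length, $1/\eps$, and a routing parameter $W$ that is at most $n$ for feedforward networks.
\end{itemize}

Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Three examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}. Three lemmas based on standard techniques are proved in the appendix.

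\subsection*{Notation}

The set of nodes is $N=\{1,\dots,n\}$. Vectors are rows, unless they multiply a matrix from the right, and $\one$ is a vector of ones. Inequalities, the minimum $\wedge$, and the operations $a^+=\max(a,0)$ and $a^-=\max(-a,0)$ act entrywise. For a vector $a$ we write $|a|=\sum_i |a_i|$. The spectral radius of $P$ is $\sigma(P)$, and $P_A$ is obtained from $P$ by setting the rows outside $A$ to zero. In computational statements all data are rational numbers written in binary, and $L$ is their total length. We refer to \cite{AB} for complexity classes.

\section{Algorithm and main results}
\label{sec:results}

A network $(\alpha,\mu,P,Q,K)$ consists of arrival rates $\alpha\ge0$, capacities $\mu>0$, substochastic matrices $P$ and $Q$, and finite buffer sizes $K>0$. Its state space is the box $\X=\{x: 0\le x\le K\}$. Following \cite{FJLN}, a communicating class $C$ of $P$ can be \emph{filled} if it contains, or can be reached through $P$ from, a node with $\alpha_i>0$. It can be \emph{drained} if $\sum_{j\in C}p_{ij}<1$ for some $i\in C$. If every class can be filled or drained, then \eqref{eq:GM} has a unique solution $\lambda^*$, which is nonnegative \cite[Theorem~1]{FJLN}. We write $U^*=\{i:\lambda_i^*\ge\mu_i\}$. Throughout we assume Condition~2 of \cite{FJLN}, which reads as follows.

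\begin{condition}\label{cond}
Every communicating class of $P$ can be filled or drained, and $\sigma(P_A+Q_{N\setminus A})<1$ for all $A\subset N\setminus U^*$.
\end{condition}

Under this condition \eqref{eq:traffic} has a unique solution $\lambda^\dagger$, computable in polynomial time \cite[Theorem~2]{FJLN}. A network is \emph{feedforward} if its nodes can be ordered so that $p_{ij}=q_{ij}=0$ for $i\ge j$. Such a network always satisfies Condition~\ref{cond}.

\subsection*{Following the trajectory}

In state $x$, let $\lambda_i$ be the total arrival rate at node $i$, let $y_i$ be its unused capacity, and let $z_i$ be its overflow rate. These \emph{rates} are determined by
\begin{equation}\label{eq:rates}
\lambda=\alpha+(\mu-y)P+zQ,\qquad y_i=(\mu_i-\lambda_i)^+\,1_{\{x_i=0\}},\qquad z_i=(\lambda_i-\mu_i)^+\,1_{\{x_i=K_i\}}.
\end{equation}
We verify in Lemma~\ref{lem:rates} that \eqref{eq:rates} has exactly one solution. It depends only on the \emph{mode} of $x$, by which we mean the pair formed by the set of empty buffers and the set of full buffers. The velocity in state $x$ is $v(x)=\lambda-\mu+y-z$. A \emph{trajectory} is an absolutely continuous path in $\X$ with $\dot x(t)=v(x(t))$ for almost every $t\ge0$. A \emph{breakpoint} is a time $t>0$ at which its velocity changes.

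Algorithm~\ref{alg} is the obvious way to compute a trajectory. It moves in a straight line until some buffer fills or empties, and then updates the rates.

\begin{algorithm}[H]
\caption{Following the trajectory from one breakpoint to the next}\label{alg}
\begin{algorithmic}
\State $t:=0$, \ $x:=x(0)$, \ $v:=v(x)$
\While{$v\ne0$}
\State $\tau:=\max\{s\ge0: x+sv\in\X\}$
\State $t:=t+\tau$, \ $x:=x+\tau v$
\State Solve \eqref{eq:rates} in state $x$, set $v:=v(x)$, and report $(t,x)$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:trajectory}
Under Condition~\ref{cond}, exactly one trajectory starts from each $x(0)\in\X$. It is piecewise linear with fewer than $3^n$ breakpoints, and it comes to rest in finite time with $\lambda=\lambda^\dagger$. Algorithm~\ref{alg} computes it in time polynomial in $L$ and the number of breakpoints. This number is at most $2n$ if $Q=0$ or $P=0$, and at most $n$ if $x(0)=0$.
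\end{theorem}

Example~2 in Section~\ref{sec:examples} shows that the general bound has to be exponential.

\subsection*{Deciding whether a buffer overflows}

The \emph{overflow volume} of node $j$ is $Z_j=\int_0^\infty z_j(t)\,dt$.

\begin{definition}
An instance of the \emph{overflow problem} consists of a network satisfying Condition~\ref{cond}, a state $x(0)$ and a node $j$. The question is whether $Z_j>0$. The instance is a \emph{batch instance} if $(P+Q)\one\le\frac12\one$, if $\lambda^\dagger<\mu$, and if $x(0)$ has exactly one nonzero entry.
\end{definition}

The first requirement on a batch instance implies Condition~\ref{cond}. The second implies that the network is empty from some time on. By Theorem~\ref{th:trajectory}, the overflow problem is solvable in polynomial time if overflow is discarded or if the network starts empty. Our main result shows that one nonempty buffer makes it intractable.

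\begin{theorem}\label{th:exp}
The overflow problem is EXPTIME-complete, even for batch instances. It can be decided in time $2^{O(n)}L^{O(1)}$, and there is a constant $c>0$ such that no deterministic algorithm decides it for all batch instances in time $2^{cn}L^{O(1)}$.
\end{theorem}

Removing feedback lowers the complexity to polynomial space.

\begin{theorem}\label{th:pspace}
For feedforward networks the overflow problem is PSPACE-complete, even for batch instances.
\end{theorem}

If the arrival rates are piecewise constant in time, we obtain the trajectory by applying Theorem~\ref{th:trajectory} on successive intervals. It need no longer come to rest.

\begin{theorem}\label{th:periodic}
There is a fixed network with rational data and $(P+Q)\one\le\frac12\one$, in which one arrival rate alternates periodically between two values and all other parameters are constant, together with a fixed node $j$, such that it is undecidable whether $Z_j>0$ for a given rational $x(0)$.
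\end{theorem}

\subsection*{Approximating the overflow volume}

We return to constant rates. By Theorem~\ref{th:trajectory}, $Z_j$ is finite if and only if $\lambda_j^\dagger\le\mu_j$. Define
\[
W=\max_{A\subset N\setminus U^*}\ \max_{i\in N}\ \big((I-P_A-Q_{N\setminus A})^{-1}\one\big)_i .
\]
This is the largest expected number of visits made by a particle that is served at the nodes of $A$ and overflows at the others. We have $W\le2$ for batch instances and $W\le n$ for feedforward networks.

\begin{theorem}\label{th:approx}
Given an instance with $\lambda_j^\dagger\le\mu_j$ and a number $\eps=2^{-b}$ with $b \in \mathbb N$, consider the task of computing $Z_j$ with an additive error of at most $\eps|K|$.
\begin{itemize}
\item[(i)] The task can be carried out in space polynomial in $L$ and $\log(1/\eps)$. With $\eps$ written in binary it is PSPACE-hard, even for feedforward batch instances.
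\item[(ii)] The task can be carried out in time polynomial in $L$, $W$ and $1/\eps$.
\end{itemize}
\end{theorem}

The running time in (ii) depends neither on the number of breakpoints nor on how long the network takes to settle. For batch instances we thus obtain three levels: polynomial time for inverse polynomial accuracy, PSPACE for polynomially many digits, and EXPTIME for the exact question.

\section{Proofs}
\label{sec:proofs}

We first analyze trajectories and derive the upper bounds. We then construct the hard networks. Put $\theta=\alpha+\mu P-\mu$ and call $u=\lambda-\mu$ the \emph{net input}. In these terms the dynamics are
\begin{equation}\label{eq:net}
u=\theta-yP+zQ,\qquad y_i=u_i^-\,1_{\{x_i=0\}},\qquad z_i=u_i^+\,1_{\{x_i=K_i\}},\qquad \dot x=u+y-z.
\end{equation}

\subsection*{Trajectories}

By Lemma~\ref{lem:weights} we may assume that $\sigma(P_A+Q_{N\setminus A})<1$ for \emph{all} $A\subset N$, and that we know a positive column vector $w$ with
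\begin{equation}\label{eq:w}
w\ge\one+Pw,\qquad w\ge\one+Qw,\qquad \max_i w_i=W.
\end{equation}
We use the norm $\norm{a}=\sum_i w_i|a_i|$.

\begin{lemma}\label{lem:rates}
In every state, \eqref{eq:rates} has a unique solution, and this solution can be computed from the mode in time $L^{O(1)}$.
\end{lemma}

\begin{proof}
Let $E$ and $F$ be the sets of empty and full buffers. Then \eqref{eq:rates} says that $\lambda$ is a fixed point of
\[
G_x(\lambda)=\alpha+\mu P_{N\setminus E}+(\lambda\wedge\mu)P_E+(\lambda-\mu)^+Q_F .
\]
This is equation \eqref{eq:traffic} for the data $(\alpha+\mu P_{N\setminus E},\mu,P_E,Q_F)$. These satisfy Condition~\ref{cond}, since $P_E\le P$ and $Q_F\le Q$. Hence \cite[Theorem~2]{FJLN} applies.
\end{proof}

The map $G_x$ is order preserving. It is also a contraction with factor $1-1/W$, because $(Pw)_i$ and $(Qw)_i$ are at most $(1-1/W)w_i$.

Call a pair $(y,z)$ of nonnegative vectors \emph{admissible} at $x\in\X$ if $y_i=0$ whenever $x_i>0$ and $z_i=0$ whenever $x_i<K_i$. Put $V(y,z)=\theta+y(I-P)-z(I-Q)$. The rates in state $x$ are admissible at $x$, and for them $V(y,z)=v(x)$. The next inequality underlies all our upper bounds.

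\begin{lemma}\label{lem:key}
Let $(y,z)$ and $(y',z')$ be admissible at $x$ and $x'$ respectively. Then, for every $h>0$,
\[
\norm{x-x'}+h\big(|y-y'|+|z-z'|\big)\le\big\Vert x-x'-h\big(V(y,z)-V(y',z')\big)\big\Vert .
\]
\end{lemma}

\begin{proof}
For each $i$ there is a sign $s_i\in\{-1,1\}$ with
\[
s_i(x_i-x_i')=|x_i-x_i'|,\qquad s_i(y_i-y_i')=-|y_i-y_i'|,\qquad s_i(z_i-z_i')=|z_i-z_i'|.
\]
Indeed, if $x_i>x_i'$, then $y_i=z_i'=0$ and $s_i=1$ works. The case $x_i<x_i'$ is symmetric. If $x_i=x_i'$, then at most one of the three differences is nonzero. The functional $\phi(a)=\sum_i w_is_ia_i$ satisfies $\phi(a)\le\norm a$ and $\phi(x-x')=\norm{x-x'}$. By \eqref{eq:w},
\begin{align*}
\phi\big(V(y,z)-V(y',z')\big)&\le-\sum_i|y_i-y_i'|\big(w_i-(Pw)_i\big)-\sum_i|z_i-z_i'|\big(w_i-(Qw)_i\big)\\
&\le-|y-y'|-|z-z'|.
\end{align*}
Applying $\phi$ to the vector on the right-hand side of the claim completes the proof.
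\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trajectory}]
Let $x(\cdot)$ and $x'(\cdot)$ be trajectories. At a time $t>0$ at which both satisfy the differential equation, the right-hand side in Lemma~\ref{lem:key} equals $\norm{x(t-h)-x'(t-h)}+o(h)$. Letting $h\downarrow0$ and integrating gives
\begin{equation}\label{eq:contraction}
\norm{x(t)-x'(t)}+\int_0^t\big(|y-y'|+|z-z'|\big)\,ds\le\norm{x(0)-x'(0)}.
\end{equation}
This proves uniqueness.

Now consider one iteration of Algorithm~\ref{alg}, from a state $x$ with rates $(\lambda,y,z)$ and velocity $v\ne0$. We have $v_i\ge0$ if $x_i=0$ and $v_i\le0$ if $x_i=K_i$, so $0<\tau<\infty$. If $v_i\ne0$, then $y_i=z_i=0$. The same rates therefore solve \eqref{eq:rates} at $x+sv$ for $0\le s<\tau$, which means that the algorithm follows a trajectory. For the same reason $(y,z)$ is admissible at the new state $x'=x+\tau v$. Let $(\lambda',y',z')$ and $v'$ be the rates and velocity at $x'$. For small $h>0$ the pair $(y',z')$ is admissible at $x'+hv'$. Lemma~\ref{lem:key}, applied at $x'+hv'$ and $x'$, yields
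\begin{equation}\label{eq:speed}
\norm{v'}+|y-y'|+|z-z'|\le\norm{v}.
\end{equation}
The buffer that has just filled or emptied cannot continue in the same direction. Hence $v'\ne v$, so $(y',z')\ne(y,z)$ and $\norm{v'}<\norm v$. Since the mode determines the velocity, the algorithm never meets a mode twice. It therefore stops after fewer than $3^n$ iterations, in a state with $v=0$. There $\lambda-\mu=z-y$ and $y_iz_i=0$ for all $i$. It follows that $z=(\lambda-\mu)^+$ and $\mu-y=\lambda\wedge\mu$, so $\lambda=\lambda^\dagger$.

Each iteration has the form $x'=x+(e-x_i)v/v_i$ for some $i$ and some $e\in\{0,K_i\}$. By Lemma~\ref{lem:rates} this is an affine map whose coefficients have $L^{O(1)}$ bits. A common denominator of the state thus grows by $L^{O(1)}$ bits per iteration, which gives the running time.

For the special cases, observe that
\[
G_{x'}(\lambda)-\lambda=vP_{E'}+vQ_{F'},
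\]
where $E'$ and $F'$ are the sets of buffers that have just emptied and just filled. The first term is nonpositive and the second is nonnegative. If $Q=0$, then $G_{x'}(\lambda)\le\lambda$, and iterating $G_{x'}$ gives $\lambda'\le\lambda$. Every net input is then nonincreasing in time, so each buffer fills at most once and empties at most once. The case $P=0$ is symmetric.

Finally, suppose that $\lambda_i\ge\mu_i$ whenever $x_i>0$, which is true for $x=0$. Then $v\ge0$ and $E'=\emptyset$, so $\lambda'\ge\lambda$ and $x'$ has the same property. The trajectory from $0$ is thus nondecreasing and has at most $n$ breakpoints.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $z^\dagger=(\lambda^\dagger-\mu)^+$. Along every trajectory, $\psi(t)=\norm{v(x(t))}+|z_j(t)-z_j^\dagger|$ is nonincreasing and satisfies $t\psi(t)\le2W^2|K|$. Moreover, there is an integer $\nu$, given by a fixed polynomial in $L$, such that $2^{-\nu}\psi(0)\le2W^2|K|$ and the trajectory is at rest from time $2^\nu$ on.
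\end{lemma}

\begin{proof}
Monotonicity follows from \eqref{eq:speed}. Let $x^\dagger$ be the final state, with rates $(y^\dagger,z^\dagger)$. Since $V(y^\dagger,z^\dagger)=0$, and row $i$ of $I-P$ or of $I-Q$ has norm at most $2w_i-1$, we have $\psi\le2W(|y-y^\dagger|+|z-z^\dagger|)$. Comparing with the constant trajectory $x^\dagger$ in \eqref{eq:contraction} gives
\[
t\psi(t)\le\int_0^t\psi\,ds\le2W\norm{x(0)-x^\dagger}\le2W^2|K|.
\]
The last claim follows because $W$, $|K|$ and all values of $\psi$ are rational numbers of $L^{O(1)}$ bits.
\end{proof}

\subsection*{Upper bounds}

The upper bound in Theorem~\ref{th:exp} is immediate from Theorem~\ref{th:trajectory}. We prove the remaining ones separately.

\begin{proof} (\emph{Theorem~\ref{th:pspace}, membership in PSPACE.})\\
Number the nodes in feedforward order and put $T=2^\nu+1$. By Lemma~\ref{lem:decay}, $Z_j>0$ if and only if node $j$ overflows during $[0,T]$. We describe an arithmetic circuit with $n$ stages. After stage $i$ it holds a partition of $[0,T]$ into $2^i$ consecutive intervals, possibly of length zero, and the constant values of $y_k$ and $z_k$ on each of them for all $k\le i$.

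In stage $i$, the net input $u_i$ is constant on each of the $2^{i-1}$ existing intervals. Over an interval of length $\Delta$, the content of buffer $i$ changes by the map $a\mapsto\min(\max(a+u_i\Delta,0),K_i)$. Maps of the form $f(a)=\min(\max(a+c,l),r)$ with $l\le r$ are closed under composition: $f_2\circ f_1$ has the parameters $(c_1+c_2,f_2(l_1),f_2(r_1))$. The content at each partition point is therefore computed by a binary tree of compositions of depth at most $n$. We then split each interval at the first time the buffer is at the boundary towards which $u_i$ drives it. If there is no such time, or if $u_i=0$, we split at the right endpoint. On the first part $y_i=z_i=0$, and on the second part $y_i=u_i^-$ and $z_i=u_i^+$. After stage $n$, a binary tree of additions computes $\int_0^Tz_j\,dt$, and we test its sign.

The circuit has depth $O(n^2)$. Its gates are arithmetic operations and selections by sign, each with boundedly many inputs, and the inputs of any gate can be identified in polynomial time. Represent rationals as unreduced pairs of integers. Their length grows by at most a constant factor per level, so it stays below $2^{O(n^2)}L^{O(1)}$. Integers can be added, multiplied and compared in space logarithmic in their length. Hence any bit of the value of a gate can be computed in polynomial space from the bits of its inputs. We recompute those bits recursively whenever they are needed. The recursion has depth $O(n^2)$, so the total space is polynomial.
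\end{proof}

\begin{proof} (\emph{Theorem~\ref{th:approx}(i), polynomial space.})\\
Let $M=\lceil3^n(W+1)/\eps\rceil$. Run Algorithm~\ref{alg}, but after each iteration replace every coordinate with $0<x_i<K_i$ by the nearest of the points $K_ik/M$ with $k\in\{1,\dots,M-1\}$. Add up the volumes $\tau z_j$ of the iterations, each rounded to a multiple of $|K|/M$. This needs polynomial space.

Rounding does not change the mode. Thus $\norm v$ still decreases strictly, and there are fewer than $3^n$ iterations. Each rounding moves the state by at most $W|K|/M$. By \eqref{eq:contraction}, it changes the future overflow volume of node $j$ by at most the same amount. In the final state $z_j=z_j^\dagger=0$. The total error is therefore at most $3^n(W+1)|K|/M\le\eps|K|$.
\end{proof}

\begin{proof} (\emph{Theorem~\ref{th:approx}(ii).})\\
We use the implicit Euler method with geometrically growing steps. Equip $\mathbb R^n\times\mathbb R$ with the norm $\norm x+|\zeta|$, and put $X(t)=(x(t),\int_0^tz_j\,ds)$. Then $\dot X\in\mathcal V(X)$, where
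\[
\mathcal V(x,\zeta)=\{(V(y,z),z_j):(y,z)\text{ is admissible at }x\}
\]
for $x\in\X$, and $\mathcal V(x,\zeta)=\emptyset$ otherwise. Since $z_j^\dagger=0$, the right derivative of $X$ has norm $\psi(t)$.

An implicit step of length $h$ is the map $R_h(a,\zeta)=(x,\zeta+hz_j)$, where $x=a+hV(y,z)$ and $(y,z)$ is admissible at $x$. To find such a triple, solve
\begin{equation}\label{eq:step}
g=a+h\theta-g^-P+(g-K)^+Q
\end{equation}
and set $hy=g^-$, $hz=(g-K)^+$ and $x=g+hy-hz$. The right-hand side of \eqref{eq:step} is a contraction in $g$ with factor $1-1/W$, so a solution exists. Lemma~\ref{lem:key} shows that $R_h$ is single-valued and nonexpansive.

Divide $[0,2^\nu]$ into the $2\nu+1$ intervals $[0,2^{-\nu}]$ and $[2^i,2^{i+1}]$, $-\nu\le i<\nu$, and take $k$ equal steps on each. By Lemma~\ref{lem:decay}, the length of each interval times the value of $\psi$ at its left endpoint is at most $2W^2|K|$. By Lemma~\ref{lem:euler}, each interval contributes an error of at most $2W^2|K|/\sqrt k$. Later steps do not amplify these errors, because $R_h$ is nonexpansive. With $k=\lceil(4(2\nu+1)W^2/\eps)^2\rceil$ their sum is at most $\eps|K|/2$.

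It suffices to evaluate each step, and to round its result, to within $\eps|K|/(2k(2\nu+1))$. Iterating \eqref{eq:step} achieves this in time polynomial in $L$, $W$ and $\log(1/\eps)$. The last coordinate of $X(2^\nu)$ is $Z_j$, so the proof is complete.
\end{proof}

\subsection*{Networks that generate pulses}

For the lower bounds it is convenient to drop the restriction on row sums. A \emph{scheme} is a rational tuple $(\theta,P,Q,K)$ with $P,Q\ge0$, $K>0$ and $\sigma(P+Q)<1/2$, evolving according to \eqref{eq:net}. It becomes a network after a change of units at each node.

\begin{lemma}\label{lem:scheme}
From a scheme one can compute in polynomial time a vector $c\ge\one$ and a network $(\alpha,\mu,\tilde P,\tilde Q,\tilde K)$ with $(\tilde P+\tilde Q)\one\le\frac12\one$, such that multiplying $x_i,u_i,y_i,z_i$ by $c_i$ maps the solutions of the scheme bijectively to the trajectories of the network. The matrices $\tilde P$ and $\tilde Q$ have the same zero entries as $P$ and $Q$.
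\end{lemma}

\begin{proof}
Let $c=(I-2(P+Q))^{-1}\one$. Then $c\ge\one$ and $(P+Q)c\le c/2$. Put $\tilde p_{ij}=p_{ij}c_j/c_i$, $\tilde q_{ij}=q_{ij}c_j/c_i$, $\tilde K_i=c_iK_i$ and $\tilde\theta_i=c_i\theta_i$. This substitution preserves \eqref{eq:net}, and the row sums of $\tilde P+\tilde Q$ are at most $1/2$. With $M=1+\max_i|\tilde\theta_i|$, the vectors $\alpha=\tilde\theta+M\one$ and $\mu=M\one(I-\tilde P)^{-1}$ are positive and satisfy $\alpha+\mu\tilde P-\mu=\tilde\theta$.
\end{proof}

In particular, a scheme has a unique solution from each state, so it is enough to exhibit one. Call a node \emph{quiet} if from some time on it is empty and has negative net input. If all nodes are quiet, then Theorem~\ref{th:trajectory} shows that the corresponding network has $\lambda^\dagger<\mu$.

We build schemes by adding nodes. A \emph{signal} of a scheme is a function of time of the form
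\[
\vartheta+\sum_i\big(q_iz_i(t)-p_iy_i(t)\big),\qquad p_i,q_i\ge0,
\]
with rational coefficients. Signals are closed under nonnegative linear combinations and addition of constants. Any signal can serve as the net input of a new node, and this does not affect the existing nodes. For a set $S$ of nonnegative integers, let $\chi_S$ be the indicator function of $\bigcup_{a\in S}[a,a+1)$. We call $S$ \emph{available} if $\chi_S$ is a signal.

We start with the \emph{seed}, a node with net input $-1$ and a full buffer of size $1$. It is quiet and satisfies $1-y=\chi_{\{0\}}$, so $\{0\}$ is available. All other nodes start empty.

\begin{lemma}\label{lem:gate}
Let $d\ge1$ be an integer, and let $T$ be a set of nonnegative integers any two of which differ by at least $d+2$. Let $S_{kl}\subset T$ be finitely many available sets, where $k=1,\dots,g$. By adding $g+1$ nodes in feedforward order we can make
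\[
S=d+\bigcap_{k=1}^g\bigcup_lS_{kl}
\]
available. The overflow rate of the last node is $\chi_S$. If $T$ is finite, then the new nodes are quiet.
\end{lemma}

\begin{proof}
All new buffers have size $d$. For $a\in T$ call $[a,a+d+1)$ the \emph{window} of $a$. Distinct windows are separated by gaps of length at least $1$.

The $k$-th new node has net input $-1+(d+1)\sum_l\chi_{S_{kl}}$. Let $a\in\bigcup_lS_{kl}$. On $[a,a+1)$ the net input is at least $d$, so the buffer is full at time $a+1$. It then drains at rate $1$ and empties exactly at the end of the window. Hence its unused capacity $y_k$ equals $0$ on the windows of $\bigcup_lS_{kl}$ and equals $1$ at all other times.

The last node has net input $1-(d+1)\sum_{k=1}^gy_k$. This equals $1$ on the windows of $\bigcap_k\bigcup_lS_{kl}$ and is at most $-d$ at all other times. The buffer is therefore empty at the start $a$ of each such window. It is full at time $a+d$ and overflows at rate $1$ on $[a+d,a+d+1)$. It overflows at no other time. If $T$ is finite, all $g+1$ net inputs are eventually at most $-1$.
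\end{proof}

With a single set $S_{11}$, the lemma delays a train of pulses by $d$ at the cost of two nodes. Fix $m\ge1$ and put $D_k=8\cdot2^{m-k}$. For an integer $t\ge0$ and $J\subset\{1,\dots,m\}$, define
\[
C(t,J)=\Big\{t+\sum_{k\in J}b_kD_k:\ b_k\in\{0,1\}\Big\}.
\]

\begin{lemma}\label{lem:clock}
The set $C(t,J)$ can be made available by adding at most $2|J|+2$ quiet nodes in feedforward order. For $t=0$, $2|J|$ nodes suffice.
\end{lemma}

\begin{proof}
If $t>0$, delay $\{0\}$ by $t$. Then treat the elements $k\in J$ in increasing order. When we reach $k$, the current set $S$ lies in $t+2D_k\mathbb Z$. Since $2D_k\ge D_k+2$, two nodes make $S+D_k$ available. This set is disjoint from $S$, so $\chi_S+\chi_{S+D_k}=\chi_{S\cup(S+D_k)}$. We continue with $S\cup(S+D_k)$.
\end{proof}

\begin{proof} (\emph{Theorems~\ref{th:pspace} and~\ref{th:approx}(i), PSPACE-hardness.})\\
It is PSPACE-complete to decide the truth of a formula $\mathsf Q_1b_1\cdots\mathsf Q_mb_m\,\varphi(b_1,\dots,b_m)$, where each $\mathsf Q_k$ is a quantifier and $\varphi$ is in conjunctive normal form \cite{SM}. Let $\Phi_k(b_1,\dots,b_k)$ be this formula with its first $k$ quantifiers removed. For $k=m,m-1,\dots,0$ and suitable integers $t_k$, we make the set
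\[
S_k=\Big\{t_k+\sum_{i\le k}b_iD_i:\ \Phi_k(b_1,\dots,b_k)\text{ is true}\Big\}
\]
available. Write $J_k=\{1,\dots,k\}$.

The points of $C(0,J_m)$ correspond to the truth assignments. Those with $b_k=0$ form $C(0,J_m\setminus\{k\})$, and those with $b_k=1$ form $C(D_k,J_m\setminus\{k\})$. We make these $2m$ sets available by Lemma~\ref{lem:clock}. Then we apply Lemma~\ref{lem:gate} with $d=1$ and with one union for each clause of $\varphi$. This gives $S_m$, with $t_m=1$.

Suppose that $S_k$ is available. Lemmas~\ref{lem:clock} and~\ref{lem:gate}, the latter with $T=C(t_k,J_k)$, provide
\[
B_0=1+\big(S_k\cap C(t_k,J_{k-1})\big),\qquad B_1=1+\big(S_k\cap C(t_k+D_k,J_{k-1})\big).
\]
Distinct points of $B_0$ differ by at least $2D_k$, so we can also make $B_0+D_k$ available. Both $B_0+D_k$ and $B_1$ are subsets of $C(t_k+D_k+1,J_{k-1})$. They mark the assignments $(b_1,\dots,b_{k-1})$ for which $\Phi_k$ holds with $b_k=0$ and with $b_k=1$ respectively. Apply Lemma~\ref{lem:gate} with $d=1$ to their union if $\mathsf Q_k=\exists$, and to their intersection if $\mathsf Q_k=\forall$. This gives $S_{k-1}$, with $t_{k-1}=t_k+D_k+2$.

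The scheme is feedforward, all its nodes are quiet, and it is constructed in polynomial time. Its last node $j$ has overflow rate $\chi_{S_0}$. Lemma~\ref{lem:scheme} turns it into a feedforward batch instance in which $Z_j=c_j\ge1$ if the formula is true and $Z_j=0$ otherwise. An approximation with $\eps\le1/(3|K|)$ distinguishes the two cases.
\end{proof}

\subsection*{Networks that iterate a traffic equation}

In terms of the net input, \eqref{eq:traffic} reads $u=\theta-u^-P+u^+Q$. We now let a network carry out the corresponding iteration with $\theta=0$. Let $\hat P$ and $\hat Q$ be nonnegative rational $r\times r$ matrices with $(\hat P+\hat Q)\one\le\frac14\one$. Let $\xi^0$ be a rational vector with $|\xi^0|\le1/2$, and define
\begin{equation}\label{eq:iteration}
\xi^{k+1}=(\xi^k)^+\hat Q-(\xi^k)^-\hat P .
\end{equation}
Note that $|\xi^k|\le1/2$ for all $k$. The idea is to store a number $\xi_i$ as the content $1+\xi_i$ of a buffer of size $2$. Adding one unit of fluid makes the amount $\xi_i^+$ overflow. Then asking for two units leaves the amount $\xi_i^-$ of capacity unused.

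\begin{lemma}\label{lem:banks}
Given $\hat P$, $\hat Q$, $\xi^0$ and $m\ge1$, one can construct, in time polynomial in $m$ and the length of these data, a scheme with $2m+2r+17$ nodes that has the following properties. All nodes are quiet, only the seed is initially nonempty, and for each $i\le r$ a designated node has overflow volume $\sum_{0\le t<2^m}(\xi_i^{2t})^+$.
\end{lemma}

\begin{proof}
Let $C=C(1,\{1,\dots,m\})=\{1+8t:0\le t<2^m\}$. By Lemmas~\ref{lem:gate} and~\ref{lem:clock}, the seed and $2m+16$ further nodes make $C,C+1,\dots,C+7$ available. Put
\[
(a_0,\dots,a_7)=(1,-1,-1,1,0,0,0,0),\qquad (b_0,\dots,b_7)=(0,0,0,0,1,-1,-1,1).
\]
Then
\[
f^{\ba}=-1+\sum_{l=0}^7(a_l+1)\chi_{C+l},\qquad f^{\bb}=-1+\sum_{l=0}^7(b_l+1)\chi_{C+l}
\]
are signals. On $[1,1+8\cdot2^m)$ they run periodically through the values $a_l$ and $b_l$, and elsewhere they equal $-1$. Add two \emph{banks} $\ba$ and $\bb$, each consisting of $r$ nodes with buffers of size $2$, with the vectors of net inputs
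\begin{equation}\label{eq:banks}
\begin{aligned}
u^{\ba}&=f^{\ba}\one+\chi_{\{0\}}\,(2\cdot\one+\xi^0)-y^{\bb}\hat P+z^{\bb}\hat Q,\\
u^{\bb}&=f^{\bb}\one+\chi_{\{0\}}\,(2\cdot\one)-y^{\ba}\hat P+z^{\ba}\hat Q.
\end{aligned}
\end{equation}
The matrix $P+Q$ of the whole system is block triangular. One diagonal block is nilpotent and the other has row sums at most $1/4$, so this is a scheme.

On $[0,1)$ we have $u^{\ba}=\one+\xi^0$ and $u^{\bb}=\one$, and the banks have neither overflow nor unused capacity. At time $1$ they hold $\one+\xi^0$ and $\one$.

For $0\le k<2^{m+1}$, call $[1+4k,5+4k)$ \emph{round} $k$. Bank $\ba$ is \emph{active} in even rounds and bank $\bb$ in odd rounds, and the other bank is \emph{passive}. We claim that at the start of round $k$ the active bank holds $\one+\xi^k$ and the passive bank holds $\one$. Suppose that this is so for some $k$, and write $\xi=\xi^k$. As long as no passive buffer is empty or full, the net input of every active node takes the values $1,-1,-1,1$ on the four unit intervals of the round. Active node $i$ then behaves as follows.
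\begin{itemize}
\item In the first unit of time, the volume $\xi_i^+$ overflows and the content becomes $2-\xi_i^-$.
\item In the next two units, the buffer empties and the unused capacity totals $\xi_i^-$.
\item In the last unit, the content rises to $1$.
\end{itemize}
The only net input of the passive bank is $z\hat Q-y\hat P$, where $y$ and $z$ are the rates of the active bank. During the round its contents thus stay within $|\xi|/4<1$ of $\one$, so no passive buffer does become empty or full. At the end of the round the passive bank holds $\one+\xi^+\hat Q-\xi^-\hat P=\one+\xi^{k+1}$. This proves the claim, and shows that node $i$ of bank $\ba$ has the stated overflow volume up to the end of the last round.

At that time no buffer in the banks is full. As long as this remains so, all net inputs in \eqref{eq:banks} are at most $-1$. Hence it remains so forever, and the banks are quiet.
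\end{proof}

\begin{proof} (\emph{Theorem~\ref{th:exp}, lower bounds.})\\
Fix a language in EXPTIME. It is recognized by a Turing machine of the kind described in Lemma~\ref{lem:turing}, whose accepting state is absorbing. On inputs of length $s$ this machine accepts either in fewer than $2^m$ steps or never, where $m$ is a polynomial in $s$. Lemma~\ref{lem:turing} gives a fixed matrix $H$, a fixed index $i$, and for each input a vector $\eta^0$ with entries in $[-2,2]$. The input is accepted if and only if the sequence $\eta^{k+1}=(\eta^k)^+H$ satisfies $\eta_i^{2t}>0$ for some $t<2^m$.

The matrix $H$ has entries of both signs, so we carry $\eta$ and $-\eta$ side by side. Let $r$ be twice the order of $H$, and choose a rational $\gamma>0$ with $\gamma(H^++H^-)\one\le\frac14\one$. Put
\[
\hat Q=\gamma\begin{bmatrix}H^+&H^-\\0&0\end{bmatrix},\qquad
\hat P=\gamma\begin{bmatrix}0&0\\H^-&H^+\end{bmatrix},\qquad
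\xi^0=\frac1{4r}(\eta^0,-\eta^0).
\]
For $\xi=(\eta,-\eta)$ we have $\xi^+=(\eta^+,\eta^-)$ and $\xi^-=(\eta^-,\eta^+)$, so
\[
\xi^+\hat Q-\xi^-\hat P=\gamma\,(\eta^+H,\,-\eta^+H).
\]
The solution of \eqref{eq:iteration} is therefore $\xi^k=\gamma^k(\eta^k,-\eta^k)/(4r)$. Lemmas~\ref{lem:banks} and~\ref{lem:scheme} now produce, in polynomial time, a batch instance in which $Z_j>0$ if and only if the input is accepted. This proves EXPTIME-hardness.

The instance has $n=2m+O(1)$ nodes. By the time hierarchy theorem \cite[Chapter~3]{AB}, some language is decidable in time $O(4^s)$ but not in time $O(3^s)$. For this language we can take $m=O(s)$, so that $L=s^{O(1)}$ and $n\le s/c$ for some constant $c>0$. An algorithm with running time $2^{cn}L^{O(1)}$ would decide the language in time $2^ss^{O(1)}$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
Let $C=\{0,8,16,\dots\}$. Replace the seed by an initially empty node with net input $-1+\chi_C$. It stays empty and satisfies $1-y=\chi_C$, so $C$ is available. Lemma~\ref{lem:gate} makes $C+1,\dots,C+7$ available. Fix a Turing machine whose acceptance problem is undecidable, and take $\hat P$, $\hat Q$, $\xi^0$ and $i$ as in the previous proof. Add the banks \eqref{eq:banks} without the terms containing $\chi_{\{0\}}$, and start them with the contents $\one+\xi^0$ and $\one$.

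The rounds are now $[4k,4k+4)$ for all $k\ge0$, and their analysis is unchanged. Node $i$ of bank $\ba$ overflows at some time if and only if the machine accepts. Only the initial state depends on the input of the machine. The change of units in Lemma~\ref{lem:scheme} gives a fixed network whose first node has arrival rate $\alpha_1+c_1\chi_C(t)$.
\end{proof}

\section{Example Networks}
\label{sec:examples}

The first example shows the mechanism of Lemma~\ref{lem:gate} in a small network. The other two exhibit the two sources of difficulty, namely many breakpoints and long numbers.

\subsection*{Example 1: One batch, two overflows}

Take four nodes with $\alpha=0$, $\mu=(16,4,2,1)$, $K=(16,10,4,1/2)$ and $x(0)=(16,0,0,0)$. The nonzero entries of $P$ and $Q$ are $p_{12}=3/4$, $p_{14}=1/4$, $p_{23}=1$ and $q_{34}=1$. The traffic equation gives $\lambda^\dagger=0$.

Node 1 releases the batch during $[0,1)$. Node 2 receives $12$ units and passes them on at rate $4$ during $[0,3)$. Buffer 3 is full at time $2$ and overflows at rate $2$ during $[2,3)$. Node 4 thus receives fluid at rate $4$ on $[0,1)$ and at rate $2$ on $[2,3)$. It overflows during $[1/6,1)$, is empty at time $3/2$, and overflows again during $[5/2,3)$. By the proof of Theorem~\ref{th:trajectory}, such a relapse is impossible when $Q=0$.

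\subsection*{Example 2: Exponentially many breakpoints}

The construction of $C(0,\{1,\dots,m\})$ in Lemma~\ref{lem:clock} gives a feedforward batch instance with $n=2m+1$ nodes. The seed empties at time $1$, and at each of the times $8,16,\dots,8(2^m-1)$ some buffer fills. There are therefore at least $2^m=2^{(n-1)/2}$ breakpoints, and the last buffer overflows during $2^{m-1}$ separate intervals. In the other direction, the partition in the proof of Theorem~\ref{th:pspace} shows that a trajectory of a feedforward network has at most $2^n-1$ breakpoints.

\subsection*{Example 3: Exponentially many digits}

Apply Lemma~\ref{lem:banks} with $r=1$, $\hat P=0$, $\hat Q=1/4$ and $\xi^0=1/2$. Two buffers now pass an ever smaller surplus back and forth. The resulting batch instance has $2m+19$ nodes and
\[
Z_j=\frac{c_j}2\sum_{0\le t<2^m}16^{-t}=\frac{8c_j}{15}\big(1-16^{-2^m}\big).
\]
Since $c_j$ has polynomially many bits, the denominator of $Z_j$ has exponentially many.

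\section{Concluding remarks}
\label{sec:conclusion}

Rerouting overflow leaves the long-run analysis of a single-class fluid network polynomial \cite{FJLN}. We have shown that it takes the exact transient analysis from polynomial time to EXPTIME-completeness.

The hard instances are finely tuned. Those for Theorem~\ref{th:pspace} use parameters of exponentially different sizes, and those for Theorem~\ref{th:exp} turn on doubly exponentially small volumes. Theorem~\ref{th:approx} shows that high precision is essential to these lower bounds. We do not know whether the dependence on $W$ in Theorem~\ref{th:approx}(ii) can be removed. This matters for nearly closed networks, in which $W$ can be exponentially large.

Two further questions remain. The first is the exact growth rate of the largest number of breakpoints, whose base we have placed between $\sqrt2$ and $3$. The second is the complexity of the overflow problem when only a bounded number of nodes reroute their overflow. This case lies between the polynomial case $Q=0$ and our constructions, in which the number of such nodes grows with $n$.

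\appendix
\section{Auxiliary results}

The first lemma uses the following comparison result \cite[Lemma~A.6]{FJLN}. If every class of $P$ can be filled or drained, and $\lambda=\alpha+e+(\lambda\wedge\mu)P$ with $e\ge0$, then $\lambda\ge\lambda^*$.

\begin{lemma}\label{lem:weights}
Assume Condition~\ref{cond}, and put $\bar\alpha=\alpha+\mu P_{U^*}$ and $\bar P=P_{N\setminus U^*}$. Replacing $(\alpha,P)$ by $(\bar\alpha,\bar P)$ does not change the solutions of \eqref{eq:traffic} or \eqref{eq:rates}. Moreover, $\sigma(\bar P_A+Q_{N\setminus A})<1$ for all $A\subset N$, and a positive vector $w$ satisfying \eqref{eq:w} for $\bar P$ and $Q$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Write $M^A=\bar P_A+Q_{N\setminus A}$ and $A'=A\setminus U^*$. Then $M^A\le M^{A'}=P_{A'}+Q_{N\setminus A'}$, so $\sigma(M^A)<1$. In particular every class of $\bar P$ can be drained. The vector $\lambda^*$ solves \eqref{eq:GM} for both networks. In either network, a solution of \eqref{eq:traffic} or \eqref{eq:rates} is of the form required in the comparison result, because $\mu-y\ge\lambda\wedge\mu$. Thus $\lambda\ge\lambda^*$ and the nodes in $U^*$ serve at full capacity. For such $\lambda$ the equations of the two networks coincide.

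The remainder is the usual policy improvement argument. Put $w^A=(I-M^A)^{-1}\one$. Since $w^A\le w^{A'}$, the largest entry among all $w^A$ is $W$. Choose $A$ to maximize $|w^A|$ and let $w=w^A$. If one of the inequalities in \eqref{eq:w} failed in row $i$, then moving $i$ into or out of $A$ would give a set $B$ for which $e=\one+M^Bw-w$ is nonnegative and nonzero. Then $w^B-w=(I-M^B)^{-1}e\ge e$, contrary to the choice of $A$. So $w$ satisfies the inequalities. Every solution of these inequalities dominates every $w^B$. Hence $\max_iw_i=W$, and $w$ is the least solution, which linear programming finds in polynomial time.
\end{proof}

The second lemma is a version of the error estimate of Crandall and Liggett \cite{CL}.

\begin{lemma}\label{lem:euler}
Let $\mathcal V$ be a set-valued map on a finite-dimensional normed space such that $R_h=(I-h\mathcal V)^{-1}$ is everywhere defined, single-valued and nonexpansive for all $h>0$. Let $X(\cdot)$ be $\psi$-Lipschitz on $[0,\Delta]$ with $\dot X\in\mathcal V(X)$ almost everywhere, and let $\mathcal V(X(0))$ contain an element $a$ with $\norm a\le\psi$. Then, for every $k\ge1$,
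\[
\big\Vert X(\Delta)-R_{\Delta/k}^kX(0)\big\Vert\le\psi\Delta/\sqrt k .
\]
\end{lemma}

\begin{proof}
Put $h=\Delta/k$, $X^i=R_h^iX(0)$ and $e_i(t)=\norm{X(t)-X^i}$. Clearly $e_0(t)\le\psi t$. Since $X(0)=R_h(X(0)-ha)$ and $R_h$ is nonexpansive, $e_i(0)\le\psi ih$. For $i\ge1$, $0<\delta<h$ and almost every $t$,
\[
X^i=R_\delta\big((1-\tfrac\delta h)X^i+\tfrac\delta hX^{i-1}\big),\qquad X(t)=R_\delta\big(X(t)-\delta\dot X(t)\big).
\]
Hence $e_i(t)\le(1-\frac\delta h)e_i(t-\delta)+\frac\delta he_{i-1}(t-\delta)+o(\delta)$. It follows that $he_i'\le e_{i-1}-e_i$, and so $h(e_i^2)'\le e_{i-1}^2-e_i^2$ almost everywhere. The functions $g_i(t)=\psi^2((t-ih)^2+ih^2)$ satisfy $hg_i'=g_{i-1}-g_i$, as well as $g_0\ge e_0^2$ and $g_i(0)\ge e_i(0)^2$. Induction on $i$ gives $e_i^2\le g_i$. Now take $i=k$ and $t=\Delta$.
\end{proof}

The last lemma uses the Cantor set encoding of a tape, as in \cite{SS} and \cite{KCG}.

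\begin{lemma}\label{lem:turing}
Consider a deterministic Turing machine with one two-way infinite tape over $\{0,1\}$, on which all but finitely many cells are $0$. Suppose that for every state and scanned symbol it writes a symbol, moves left or right, and enters a state. Then there are a rational square matrix $H$ and an index $i$ with the following property. From an initial configuration one can compute in polynomial time a rational vector $\eta^0$ with entries in $[-2,2]$, such that the sequence $\eta^{k+1}=(\eta^k)^+H$ has $\eta_i^{2t}=1$ if the machine is in its accepting state after $t$ steps, and $\eta_i^{2t}=0$ otherwise.
\end{lemma}

\begin{proof}
Encode a sequence of symbols $b_1,b_2,\dots$ by the number $a=\sum_k2b_k3^{-k}\in[0,1]$. We have $a\le1/3$ if $b_1=0$ and $a\ge2/3$ if $b_1=1$. The first symbol is therefore $\beta(a)=(3a-1)^+-(3a-2)^+$, and the rest of the sequence is encoded by $\check a=3a-2\beta(a)$. Let $\rho$ encode the scanned cell and the cells to its right. Let $\ell$ encode the cells to the left of the head, nearest first. Let $s_q$ be the indicator that the state is $q$.

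The coordinates of $\eta$ form two blocks. In $\eta^{2t}$ the second block is zero and the first block is
\[
\big(1,\ (s_q)_q,\ \ell,\ \rho,\ 3\ell-1,\ 3\ell-2,\ 3\rho-1,\ 3\rho-2\big),
\]
evaluated after $t$ steps. The numbers $1,s_q,\ell,\rho,\beta(\ell),\beta(\rho)$ are linear functions of its positive part. For a state $q$ and a symbol $b$, let $b'$ be the symbol written by the corresponding rule, and put
\[
(\ell_{qb},\rho_{qb})=
\begin{cases}
\big((2b'+\ell)/3,\ \check\rho\big)&\text{if the rule moves right},\\
\big(\check\ell,\ 2\beta(\ell)/3+(2b'+\check\rho)/9\big)&\text{if the rule moves left}.
\end{cases}
\]
These numbers encode the tape that this rule would produce, so they lie in $[0,1]$. Also put $g_{q1}=s_q+\beta(\rho)-2$ and $g_{q0}=s_q-\beta(\rho)-1$. Then $g_{qb}=0$ for the rule that applies, and $g_{qb}\le-1$ for every other rule.

In $\eta^{2t+1}$ the first block is zero. The second block consists of the constant $1$ and the triples
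\[
(1+g_{qb},\ \ell_{qb}+g_{qb},\ \rho_{qb}+g_{qb}),
\]
all of which are linear in $(\eta^{2t})^+$. The positive part of such a triple is $(1,\ell_{qb},\rho_{qb})$ for the rule that applies and zero for the others. Summing the appropriate entries gives the new values of $s_q$, $\ell$ and $\rho$. Thus $\eta^{2t+2}$ is linear in $(\eta^{2t+1})^+$. These two linear maps are the off-diagonal blocks of $H$, and $i$ is the position of $s_q$ for the accepting state $q$.
\end{proof}

\end{document}
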